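\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bc}{{\bf c}}
\newcommand{\bq}{{\bf q}}
\newcommand{\bz}{{\bf z}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bG}{{\bf G}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calF}{\mathcal{F}}
\DeclareMathOperator{\Hub}{Hub}
\DeclareMathOperator{\midp}{mid}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{The Minimax Rate of Learning Quantization Centers\\ Through a Hard Quantizer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantized model can be trained jointly with its $m$ quantization values, called centers. The QuPeL framework of Ozkara, Singh, Data and Diggavi does this with a soft quantizer, and reaches stationarity at rate $O(1/T)$ centrally and, up to a heterogeneity term, $O(1/\sqrt T)$ in federated learning. Its experiments use the hard quantizer, which these guarantees do not cover. We determine the best guarantee possible in that case. For $d$ weights, any fixed $m\ge3$ and a small quantization penalty, the minimax squared stationarity residual after $T$ gradient queries is $\Theta(T^{-2/(2m-3)}+1/d)$ for smooth losses. For strongly convex losses it is $\Theta(T^{-1/(m-2)}+1/d)$, for every fixed condition number above one. The lower bounds hold for all randomized algorithms, and a deterministic algorithm matches them with no logarithmic loss. With 2-bit weights the optimal rate is $T^{-2/5}$, so neither QuPeL rate extends to the hard quantizer, whatever algorithm is used.
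\end{abstract}

\section{Introduction}\label{sec:intro}

Model quantization restricts the weights $\bx\in\R^d$ of a model to a few values $\bc\in\R^m$, so that the model fits on a device with little memory. To learn the weights and the values together, Ozkara et al.~\cite{qupel} minimize
\begin{align}\label{eq:obj}
f(\bx)+f(\widetilde Q_{\bc}(\bx))+\lambda R(\bx,\bc)
\end{align}
by alternating proximal gradient steps. Here $f$ is the training loss, $R$ is a distance from the weights to the centers, and $\widetilde Q_{\bc}$ is a sigmoid approximation, with sharpness $P$, of the nearest-center map $Q_{\bc}$. Their Theorem~1 bounds the average squared gradient by $O(1/T)$. Their Theorem~2 gives $O(1/\sqrt T)$, plus a heterogeneity term, for the personalized federated algorithm QuPeL.

The constants in both theorems grow with $P$, whereas the experiments in \cite[Section~7.1]{qupel} set $P=\infty$. Each weight is then assigned to its nearest center, and each center moves along the sum of the partial derivatives of its weights. One might hope that a better analysis, or a better algorithm, extends the two rates to this limit. The case $f(\bx)=\frac12\|\bx-\bx^*\|^2$ is encouraging: at $\bx=\bx^*$ and $\lambda=0$, the center update is gradient descent on the $k$-means objective \cite{bottou}.

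In this work we show that no such extension exists, and we find the rates that hold instead. Reassigning a fraction $\delta^2$ of the weights moves the quantized model by about $\delta$ in root mean square. A smooth loss can therefore prescribe center gradients of size $\delta$ independently on about $\delta^{-2(m-1)}$ different assignments. Making the centers and the assignment consistent with each other then becomes a general fixed point problem.

\subsection{Our Contributions}
\begin{itemize}
\item We prove lower bounds for all randomized first-order algorithms (Theorem~\ref{thm:lower}). The exponent of $T$ tends to zero as the number of centers grows, even for losses whose Hessian is arbitrarily close to the identity. There is also an error floor of order $1/d$.
\item We give an algorithm that matches both terms up to constants, when $\lambda$ is at most the target accuracy (Theorem~\ref{thm:upper}). Table~\ref{tab:rates} lists the rates. For a fixed small $\lambda>0$ we prove the weaker lower bound $\Omega(T^{-4/(2m-3)})$, which still excludes $O(1/T)$ for all $m\geq4$.
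\item The lower bounds carry over to personalized federated learning, even with identical clients (Corollary~\ref{cor:fed}).
\end{itemize}

\begin{table}[h]\centering
\begin{tabular}{lccc}\toprule
 & $m$ centers & 2 bits & 3 bits\\\midrule
Soft quantizer with fixed $P$, upper bound \cite{qupel} & $T^{-1}$ & $T^{-1}$ & $T^{-1}$\\
Hard quantizer, smooth loss (tight) & $T^{-2/(2m-3)}$ & $T^{-2/5}$ & $T^{-2/13}$\\
Hard quantizer, strongly convex loss (tight) & $T^{-1/(m-2)}$ & $T^{-1/2}$ & $T^{-1/6}$\\\bottomrule
\end{tabular}
\caption{Squared stationarity residual after $T$ queries, for large $d$ and small $\lambda$.}\label{tab:rates}
\end{table}

These are worst-case results for $P=\infty$. They do not contradict the theorems of \cite{qupel}, which concern finite $P$, or the accuracies reported there.

\subsection{Related Work}
\paragraph{Learning quantization centers.}
Han et al.~\cite{han} train centers with summed gradients and a frozen assignment. Polino et al.~\cite{polino} recompute the assignment at every step, which gives the center update studied here. The convergence guarantees we know for this type of training, those of \cite{qupel} and its successor QuPeD \cite{quped}, require a soft quantizer. In them, $m$ affects only the constants. For a fixed grid, Bai et al.~\cite{bai} analyze a proximal method, and Xu et al.~\cite{xu} prove tight error floors for the gradient at the quantized model. Neither analysis involves gradients with respect to centers. To our knowledge, the only lower bound previously available for our problem is the $\Omega(1/T)$ of ordinary smooth optimization \cite{carmon}, and no upper bound was known.

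\paragraph{Query complexity of fixed points.}
Hirsch, Papadimitriou and Vavasis \cite{hpv} introduced path-based lower bounds for Brouwer fixed points. On the grid $[N]^D$ with $D$ fixed, the complexity is $\Theta(N^{D-1})$, by Chen and Deng \cite{chendeng} for deterministic algorithms and Chen and Teng \cite{chenteng} for randomized ones. We need the latter bound for boxes with unequal sides, and include a proof. Daskalakis et al.~\cite{dsz} showed that fixed point hardness also arises for gradient descent-ascent in min-max problems. Our main technical step embeds such a problem in a single well-conditioned loss. It uses the phenomenon behind Whitney's example \cite{whitney}: along a sufficiently rough set, the gradient of a smooth function is not determined by its values.

\subsection{Paper Organization}
Section~\ref{sec:problem} defines the problem. Sections~\ref{sec:central} and~\ref{sec:fed} state the centralized and federated results. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the two theorems, and Appendix~\ref{app:fields} proves the fixed point lemma.

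\section{Problem Formulation}\label{sec:problem}

\subsection{Stationarity with a Hard Quantizer}
Given $(\bx,\bc)$, assign each weight to a nearest center. The algorithm may break ties as it likes. Let $S_k$ be the set of indices assigned to $c_k$, and let $\bq=Q_{\bc}(\bx)$, so that $q_j=c_k$ for $j\in S_k$. As in \cite[Section~7.1]{qupel}, we take $R(\bx,\bc)=\frac12\|\bx-\bq\|_1$ and differentiate \eqref{eq:obj} at $P=\infty$ with the assignment held fixed. The partial gradients are
\begin{align}\label{eq:grads}
\bG_x=\nabla f(\bx)+\frac\lambda2 s,\qquad
(\bG_c)_k=\sum_{j\in S_k}\Big(\partial_jf(\bq)-\frac\lambda2 s'_j\Big)+\nu_k .
\end{align}
Here $s_j$ and $s'_j$ equal the sign of $x_j-q_j$, and are arbitrary in $[-1,1]$ if $x_j=q_j$. The vector $\nu$ lies in the normal cone at $\bc$ of the feasible set $\calC$ defined below. The \emph{residual} is
\begin{align}\label{eq:res}
\calE_\lambda(\bx,\bc):=\min_{s,s',\nu}\Big(\frac1d\|\bG_x\|^2+\frac1{d^2}\|\bG_c\|^2\Big).
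\end{align}
This normalization makes both terms of order one when the partial derivatives are of order one. The squared gradient norm used in \cite{qupel} is at least $d\,\calE_\lambda$, so our lower bounds apply to it too.\footnote{In \cite{qupel}, $\bG_x$ is evaluated at the previous centers. This affects only $s$, and our proofs use nothing about $s$ except $|s_j|\le1$.}

\subsection{Assumptions and Oracle Model}
We choose units in which the smoothness constant and the range of the centers are one.

{\bf A.1} \textit{(Initial gap):} $f(0)-\inf f\le d$.

{\bf A.2} \textit{(Smoothness):} $\nabla f$ is $1$-Lipschitz.

{\bf A.3} \textit{(Bounded gradients):} $\|\nabla f(\bx)\|\le\sqrt d$ for all $\bx$.

{\bf A.4} \textit{(Bounded and sorted centers):} $\bc\in\calC=I_1\times\dots\times I_m$, where $I_1,\dots,I_m\subset[-1,1]$ are disjoint closed intervals in increasing order.

\smallskip
Let $\calF_0$ be the class of losses satisfying {\bf A.1}--{\bf A.3}. For $0<\mu<1$, let $\calF_\mu$ be the class of $\mu$-strongly convex losses satisfying {\bf A.1}--{\bf A.2}. An algorithm knows $m,d,\mu,\lambda$ and $\calC$. It makes at most $T$ adaptive queries $\bz\mapsto(f(\bz),\nabla f(\bz))$ at arbitrary points of $\R^d$, and outputs $(\bx,\bc)\in\R^d\times\calC$.

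\begin{remark}
Assumption {\bf A.4} enforces the requirement of \cite[Section~2.2]{qupel} that the centers be sorted and lie in compact sets. Some restriction is needed, since otherwise one could move $m-1$ centers far away and train a model with a single level. Remark~\ref{rem:box} shows that, for $\mu>0$, the lower bound also holds if {\bf A.4} is replaced by a requirement on the loss of the output.
\end{remark}

\section{Centralized Training Through a Hard Quantizer}\label{sec:central}
Throughout, $m\ge3$ and $\mu\in[0,1)$ are fixed. Define
\begin{align*}
\xi=\xi(T,d):=T^{-\alpha}+\frac1d,\qquad
\alpha:=\begin{cases}2/(2m-3)&\text{if }\mu=0,\\ 1/(m-2)&\text{if }0<\mu<1.\end{cases}
\end{align*}

\subsection{Lower Bound}
\begin{theorem}\label{thm:lower}
There are $a>0$, an integer $d_0$ and a set $\calC$ satisfying {\bf A.4}, all depending only on $m$ and $\mu$, with the following property. Let $T\ge1$, let $d$ be a multiple of $d_0$, and consider any randomized algorithm making at most $T$ queries.
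\begin{itemize}
\item[(i)] If $0\le\lambda\le a\sqrt\xi$, then for some $f\in\calF_\mu$ its output has $\calE_\lambda\ge a\,\xi$ with probability at least $1/3$.
\item[(ii)] If $\mu=0$ and $0\le\lambda\le a$, then for some $f\in\calF_0$ its output has $\calE_\lambda\ge a\,\xi^2/(\xi+\lambda^2)$ with probability at least $1/3$.
\end{itemize}
\end{theorem}
We prove Theorem~\ref{thm:lower} in Section~\ref{sec:lower}.

\begin{remark}
The slowdown is caused by the hard quantizer. The losses we construct for $\mu=0$ have $\|\nabla f\|_\infty=O(1)$. For them and for fixed $P$, the function $f(\bx)+f(\widetilde Q_{\bc}(\bx))$ is $O_P(1)$-smooth in $\bx$ and $O_P(d)$-smooth in $\bc$. The descent argument of \cite{qupel} then gives the rate $O_P(1/T)$ for the soft problem, in the normalization \eqref{eq:res} and uniformly in $d$.
\end{remark}

\subsection{Description of a Matching Algorithm}
Fix an accuracy $\delta\in[d^{-1/2},1]$. The algorithm first trains a full precision model $\bar\bx$, and then searches for consistent places at which to cut its sorted weights. Relabel so that $\bar x_1\le\dots\le\bar x_d$, and put $\bar x_0=-\infty$ and $\bar x_{d+1}=+\infty$. The thresholds $\midp(\bc)_k:=(c_k+c_{k+1})/2$ range over the disjoint intervals $J_k=(I_k+I_{k+1})/2$.

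A \emph{cut} in $J_k$ is a pair $(t,i)$ with $t\in J_k$ and $\bar x_i\le t\le\bar x_{i+1}$. A \emph{sweep} of $J_k$ is a sequence of cuts indexed by $0,\dots,N:=\lceil8/\delta^2\rceil$. It starts at $t=\min J_k$ and ends at $t=\max J_k$, and each step changes $t$ by at most $\delta^2$ and $i$ by at most $\delta^2d$.

Fix one sweep for each $k<m$. A grid point $v\in\{0,\dots,N\}^{m-1}$ selects cuts $(t_k,i_k)$, and hence cells $S_k=\{i_{k-1}+1,\dots,i_k\}$, where $i_0=0$ and $i_m=d$. Let $A_v\bc$ be the vector equal to $c_k$ on $S_k$, and let $F_v(\bc):=f(A_v\bc)/d$. We define candidate centers $\tilde\bc(v)$ and a mismatch $Z(v)$ as follows.
\begin{itemize}
\item If $\mu>0$, let $\tilde\bc(v)\in\calC$ be within distance $\delta$ of
\begin{align}\label{eq:inner}
\argmin_{\bc\in\calC}\ F_v(\bc)+\tfrac12\|\midp(\bc)-t\|^2,
\end{align}
and put $Z(v):=t-\midp(\tilde\bc(v))$. Each value is computed at most once.
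\item If $\mu=0$, add a grid coordinate $v_m\in\{0,\dots,\lceil1/\delta\rceil\}$, which selects a point $u$ of an equally spaced sequence from $\min I_1$ to $\max I_1$. Let $\tilde\bc(v)\in\R^m$ be the solution of $\tilde c_1=u$ and $\midp(\tilde\bc)=t$. With $\hat\bc=\Pi_{\calC}(\tilde\bc-\nabla F_v(\tilde\bc))$, put $Z(v):=(t-\midp(\hat\bc),\,u-\hat c_1)$.
\end{itemize}

\begin{algorithm}[h]
\caption{Center Learning by Bisection over Cuts}\label{alg}
\begin{algorithmic}[1]
\STATE Run gradient descent on $f$ from $0$, with step size $1$, until $\|\nabla f(\bar\bx)\|^2\le\delta^2d$.
\STATE Find a grid point $v$ with $\|Z(v)\|=O(\delta)$ by the bisection of Section~\ref{sec:bisect}.
\STATE Set $\bc=\Pi_{\calC}\big(\tilde\bc(v)-\nabla F_v(\tilde\bc(v))\big)$.
\STATE For each $k$ and $j\in S_k$, move $\bar x_j$ by $O(\delta)$ to a point $x_j$ whose unique nearest center is $c_k$.
\end{algorithmic}
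{\bf Output:} $(\bx,\bc)$.
\end{algorithm}

\subsection{Convergence Result}
\begin{theorem}\label{thm:upper}
For all $T,d\ge1$, $\lambda\ge0$, $f\in\calF_\mu$ and $\calC$ satisfying {\bf A.4}, a deterministic algorithm making at most $T$ queries outputs a point with
$\calE_\lambda=O(\xi+\lambda^2)$.
The constant depends only on $m$ and $\mu$.
\end{theorem}
The proof, in Section~\ref{sec:upper}, applies Algorithm~\ref{alg} with $\delta=\Theta(\sqrt\xi)$. Together, the two theorems show that the minimax expected residual is $\Theta(\xi)$ when $\lambda\le a\sqrt\xi$ and $d$ is a multiple of $d_0$.

\section{Personalized Quantization for FL}\label{sec:fed}
In QuPeL, each of $n$ clients adds the penalty $\frac{\lambda_p}2\|\bx_i-\bw\|^2$ to \eqref{eq:obj}, where $\bw$ is a global model. The guarantee of \cite[Theorem~2]{qupel} bounds each client's gradients in $\bx_i$, $\bc_i$ and $\bw$, on average over clients and iterations. Accordingly, define the residual $\calE^{(i)}$ of client $i$ from \eqref{eq:res} by adding $\lambda_p(\bx_i-\bw)$ to $\bG_x$ and including the third term $\frac1d\|\lambda_p(\bw-\bx_i)\|^2$.

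\begin{corollary}\label{cor:fed}
Let $a,d_0,\calC$ be as in Theorem~\ref{thm:lower}, let $d$ be a multiple of $d_0$, and let $\lambda\le a\sqrt{\xi(nT,d)}$ and $\lambda_p\geq0$. For every federated algorithm making at most $T$ queries per client, there is $f\in\calF_\mu$ such that, when all clients have loss $f$, the expected average of $\calE^{(i)}$ over clients and iterations is at least $\frac a6\,\xi(nT,d)$.
\end{corollary}
\begin{proof}
Simulate all clients with $nT$ queries, and output the iterate of a uniformly random client at a uniformly random iteration. Since $\calE_\lambda(\bx_i,\bc_i)\le2\calE^{(i)}$, Theorem~\ref{thm:lower}(i) gives the bound.
\end{proof}
For identical clients that are initialized identically, the heterogeneity term in \cite[Theorem~2]{qupel} vanishes and the rate there is $O(1/\sqrt T)$. For $\mu=0$ and $m\geq4$ we have $\alpha<1/2$. So with a hard quantizer that rate is unattainable, even with unlimited communication.

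\section{Proof of Theorem~\ref{thm:lower}}\label{sec:lower}
The proof has three parts. We first build a loss from a vector field whose zeros are hard to find. We then show that any point of small residual reveals an approximate zero of the field. Finally we choose the parameters. The fields come from the following lemma, proved in Appendix~\ref{app:fields}.

\begin{lemma}\label{lem:fields}
For each $D\ge2$ there are $K_D,a_D>0$ such that, for all integers $N_1,\dots,N_D\ge16$, there is a distribution on finitely many smooth maps $W:\R^D\to[-1,1]^D$ with these properties.
\begin{itemize}
\item[(a)] The first and second derivatives of $W$ are bounded by $K_D$.
\item[(b)] $W_k(y)=-1$ if $y_k\le-1$, and $W_k(y)=1$ if $y_k\ge N_k+1$.
\item[(c)] A randomized algorithm making at most $a_D\prod_kN_k/\max_kN_k$ queries to $(W,\nabla W)$ outputs a point with $\|W(y)\|_\infty<\frac12$ with probability at most $\frac23$.
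\end{itemize}
There is also a smooth map $W^\circ:\R^D\to[-1,1]^D$ that satisfies (a) and (b) and has $\|W^\circ\|_\infty\ge\frac12$ outside $(0,1)^D$.
\end{lemma}

\subsection{Construction of the Loss}
We work with centers near $1,\dots,m$ and rescale at the end. Constants in $O(\cdot)$ depend only on $m$. Let $r$ be the reciprocal of an integer, sufficiently small in terms of $m$ and $\mu$. Given a resolution $\delta>0$, put
\begin{align*}
\rho=r^3,\qquad \beta=\frac1{10m},\qquad \sigma=\max\{\delta,\lambda/r^4\},\qquad \theta=\frac{\delta^2}{\sigma^2},\qquad \varepsilon=\frac{r^4\delta^2}\sigma .
\end{align*}
Let $N_k=\lfloor\rho/(4\delta^2)\rfloor$ for $k<m$, and $N_m=\lfloor r/(32\delta)\rfloor$. We assume that $\delta$ is small enough to make all $N_k\ge16$, and that $\lambda\le r^5$. Then $\delta\le\sigma\le r$. If $\mu>0$ we also assume $\lambda\le r^4\delta$, so that $\theta=1$.

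\paragraph{Blocks.} Let $b$ be a multiple of $4/\rho$. Split the coordinates into \emph{anchor blocks} $A_1,\dots,A_m$ of size $b$ and \emph{boundary blocks} $B_1,\dots,B_{m-1}$ of size $\rho b$. Then $d\le2mb$. Let $\bz^*$ equal $k+\beta$ on half of $A_k$, $k-\beta$ on the other half, and $k+\frac12$ on $B_k$. Let $I_k=[k-\frac r2,k+\frac r2]$.

\paragraph{Statistics.} Fix a smooth nondecreasing $\psi$ that equals $0$ on $(-\infty,0.6]$ and $1$ on $[0.7,\infty)$. For $\bz\in\R^d$ define
\begin{align*}
C_k=\frac1b\sum_{j\in A_k}(z_j-k),\qquad
p_k=\frac1b\sum_{j\in B_k}\psi(z_j-k),\qquad
E=\frac1b\sum_{k<m}\sum_{j\in B_k}\psi'(z_j-k)^2 .
\end{align*}
At a quantized point, $bp_k$ counts the weights of $B_k$ that were rounded up, yet $\nabla p_k=0$. This is what lets the loss depend rapidly on the assignment while staying smooth.

Put $\tau_k=(C_k+C_{k+1})/2$ for $k<m$, and $u=\langle e,C\rangle$, where $e_k=(-1)^k/\sqrt m$. Then $C=M\tau+ue$ for a fixed injective matrix $M$ whose range is orthogonal to $e$. Set
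\begin{align*}
y_k=\frac{p_k-\rho/4}{\delta^2}\quad(k<m),\qquad y_m=\frac u\delta .
\end{align*}

\paragraph{The field.} If $\mu>0$, take $W$ from Lemma~\ref{lem:fields} with $D=m-1$, drop $y_m$, and put $V=W$ and $\varphi=0$. If $\mu=0$, take $D=m$. The last component of the field must now be the derivative of a bounded function. We arrange this with a fast oscillation, in the spirit of Nash's corrugations \cite{nash}:
\begin{align*}
V_1&=W_1+\tfrac12W_m\sin\omega y_m,\qquad V_k=W_k\quad(1<k<m),\\
\varphi&=\omega^{-1}\big(\tfrac12W_m\sin2\omega y_m+4W_1\cos\omega y_m\big).
\end{align*}
By (a) and the identity $\cos2t=1-2\sin^2t$, we can fix $\omega$, depending only on $m$, so that
\begin{align}\label{eq:corr}
\big|\partial_m\varphi-W_m+4V_1\sin\omega y_m\big|\le\tfrac18 .
\end{align}
In both cases, (b) gives, for $k<m$,
\begin{align}\label{eq:signs}
y_k\le-1\ \Rightarrow\ V_k\le-\tfrac12,\qquad y_k\ge N_k+1\ \Rightarrow\ V_k\ge\tfrac12 .
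\end{align}

\paragraph{The loss.} Fix a smooth compactly supported $\zeta$ with $\zeta(t)=t$ on $[-1,1]$, applied to vectors entrywise. Fix a smooth $\chi$ that equals $1$ near $0$ and vanishes on $[1,\infty)$. Let $\Hub_\gamma(t)$ equal $t^2/2$ for $|t|\le\gamma$ and $\gamma|t|-\gamma^2/2$ otherwise. If $\mu>0$, let $\ell(t)=t^2/2$ and $U=0$. If $\mu=0$, let $\ell=\Hub_m$ and
\begin{align*}
U(C)=(1-\theta)\Hub_{r/16}(\|M\tau\|)+\Hub_{r/16}(u).
\end{align*}
Finally, define
\begin{align}
\Lambda(p,C)&=\frac12\sum_{k<m}\Big[(\rho-p_k)\big(C_k^2-(1+\lambda)C_k\big)+p_k\big(C_{k+1}^2+(1+\lambda)C_{k+1}\big)\Big],\notag\\
H(p,C)&=\varphi(y)-\big\langle M\zeta(\tau/\sigma),\,MV(y)\big\rangle,\notag\\
f(\bz)&=\sum_j\ell(z_j-z_j^*)+b\Big[-\Lambda\big(p,r\zeta(C/r)\big)-U(C)+r\delta^2\chi(E/\delta^2)\,H(p,C)\Big].\label{eq:loss}
\end{align}
The term $\Lambda$ cancels the pull of the boundary blocks on the centers, $U$ flattens the loss, and $H$ inserts the field. The point $y$ is a known function of $\bz$. So one query to $(W,\nabla W)$ answers one query to $(f,\nabla f)$.

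\begin{claim}\label{cl:reg}
The $\Lambda$-term and the $H$-term of \eqref{eq:loss} have Hessians of norm $O(r)$. Moreover,
\begin{align}\label{eq:partials}
\partial_jf(\bz)=\ell'(z_j-z_j^*)+\begin{cases}O(r)&\text{if }j\in A_k,\\ O(r)\,\psi'(z_j-k)&\text{if }j\in B_k.\end{cases}
\end{align}
\end{claim}
\begin{proof}
Each $C_k$ is affine, with $b\|\nabla C_k\|^2=1$. The Hessians of $bp_k$ and $bE$ are diagonal with bounded entries. Also $b\|\nabla p_k\|^2\le E=O(\rho)$ and $b\|\nabla E\|^2=O(E)$.

The function $\Lambda(p,r\zeta(C/r))$ is affine in $p\in[0,\rho]^{m-1}$. Its derivatives satisfy $\partial_p=O(r)$, $\partial_C=O(\rho)$, $\partial_p\partial_C=O(1)$ and $\partial_C^2=O(\rho/r)$. By the chain rule, the $\Lambda$-term has Hessian $O(r+\sqrt\rho+\rho/r)=O(r)$.

The $H$-term is $br\delta^2$ times a function of $(E/\delta^2,y,\tau/\sigma)$ with bounded first and second derivatives, and it vanishes unless $E\le\delta^2$. Where $E\le\delta^2$, each of these arguments has gradient $O(1/(\delta\sqrt b))$ and Hessian $O(1/(\delta^2b))$. So this term also has Hessian $O(r)$.

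For \eqref{eq:partials}, note that $\|\nabla U\|\le r/8$. Hence all first derivatives of the bracket in \eqref{eq:loss} with respect to $C$, $p$ and $E$ are $O(r)$. For $j\in B_k$ we have $b\,\partial_jp_k=\psi'$ and $b\,\partial_jE=2\psi'\psi''$.
\end{proof}

\subsection{A Small Residual Reveals a Zero}
Suppose that $\calE_\lambda(\bx,\bc)\le\varepsilon^2/(4m^2)$. Then for some choice of $s,s',\nu$,
\begin{align}\label{eq:small}
\|\bG_x\|^2\le\varepsilon^2b,\qquad\|\bG_c\|\le\varepsilon b .
\end{align}
In this subsection all statistics are evaluated at $\bq=Q_{\bc}(\bx)$. Every entry of $\bq$ is within $r/2$ of an integer. Hence $E$, $\nabla E$ and $\nabla p_k$ vanish at $\bq$, and $bp_k$ is exactly the number of indices in $B_k$ that are assigned to a center above $c_k$.

\subsubsection{Stationarity in $\bx$}
Call $j$ \emph{exceptional} if $|x_j-z_j^*|\ge\beta/2$. By \eqref{eq:partials}, such an index has $|(\bG_x)_j|\ge\beta/4$, so there are $O(\varepsilon^2b)$ of them. Every other index $j\in A_k$ lies in $S_k$, and $x_j-c_k$ has the sign of $z_j^*-k$. Every other index $j\in B_k$ has $c_k<x_j<c_{k+1}$. In particular,
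\begin{align}\label{eq:Cc}
C_k=c_k-k+O(\varepsilon^2).
\end{align}

\begin{claim}\label{cl:x}
Let $k<m$. If $y_k>-1$, then $\tau_k\le O(r^2\sigma)$. If $y_k<N_k+1$, then $\tau_k\ge-O(r^2\sigma)$.
\end{claim}
\begin{proof}
Let $\bar\tau=\midp(\bc)_k-k-\frac12$. Then $|\bar\tau|\le r/2$ and $\tau_k=\bar\tau+O(\varepsilon^2)$.

Suppose that $y_k>-1$ and $\bar\tau>0$. Then $p_k\ge\rho/8$, so at least $\rho b/8$ indices $j\in B_k$ have $x_j-z_j^*\ge\bar\tau$. Each of them has $\partial_jf(\bx)\ge\bar\tau$. Indeed, the error term in \eqref{eq:partials} vanishes if $x_j-z^*_j\le0.1$, and otherwise $\partial_jf(\bx)\ge0.1-O(r)$. Now \eqref{eq:small} gives $\bar\tau\le\lambda/2+\varepsilon\sqrt{8/\rho}$. This is $O(r^2\sigma)$, because $\lambda,\varepsilon\le r^4\sigma$.

If $y_k<N_k+1$ and $\bar\tau<0$, then $p_k\le3\rho/4$. At least $\rho b/4$ indices of $B_k$ have $x_j-z_j^*\le\bar\tau$, and hence $\partial_jf(\bx)\le\bar\tau$. We conclude in the same way.
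\end{proof}

\subsubsection{Stationarity in $\bc$}
With $p$ held fixed, let $\Psi(C):=\frac12\|C\|^2-U(C)+r\delta^2H(p,C)$.

\begin{claim}\label{cl:c}
$\|\nabla\Psi(C)\|=O(\varepsilon)$.
\end{claim}
\begin{proof}
We compute $(\bG_c)_k/b$. Since $|q_j-z_j^*|\le m$, the first sum in \eqref{eq:loss} and the penalty together contribute $\frac1b\sum_{j\in S_k}(c_k-z_j^*-\frac\lambda2s_j')$. Up to exceptional indices, the offsets $\pm\beta$ and the signs $s'_j$ cancel over $A_k$. So this contribution is
\begin{align*}
C_k+(\rho-p_k)\Big(C_k-\frac{1+\lambda}2\Big)+p_{k-1}\Big(C_k+\frac{1+\lambda}2\Big)+O(\varepsilon^2)
=C_k+\partial_{C_k}\Lambda(p,C)+O(\varepsilon^2),
\end{align*}
where the terms for the nonexistent blocks $B_0$ and $B_m$ are omitted.

At $\bq$, the gradient of the rest of \eqref{eq:loss} vanishes on the boundary blocks. On $A_k$ it equals $\partial_{C_k}(-\Lambda-U+r\delta^2H)$, because $\|C\|_\infty\le r$ and $E=0$. Adding the two contributions gives
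\begin{align*}
(\bG_c)_k/b=\partial_{C_k}\Psi+\nu_k/b+O(\varepsilon^2).
\end{align*}
It remains to show that $\nu=0$. We have $|\partial_{C_k}\Psi-C_k|\le r/8+O(r\delta)$. If $c_k=k+r/2$, then $\nu_k\ge0$, and \eqref{eq:Cc} gives $(\bG_c)_k/b\ge r/4$. This contradicts \eqref{eq:small}. The other endpoint is symmetric, so $\bc$ is in the interior of $\calC$.
\end{proof}

\subsubsection{Combining the Two Conditions}
\begin{claim}\label{cl:zero}
$\|W(y)\|_\infty<\frac12$.
\end{claim}
\begin{proof}
We use $(\tau,u)$ as coordinates for $C$. Since $\delta^2/\sigma=\theta\sigma$ and $\varepsilon=r^4\theta\sigma$, Claim~\ref{cl:c} gives
\begin{align*}
\nabla_\tau\Psi=\theta'M^\top M\tau-r\theta\sigma\,\mathrm{diag}\big(\zeta'(\tau/\sigma)\big)M^\top MV=O(r^4\theta\sigma).
\end{align*}
Here $\theta'\in[\theta,1]$, and $\theta'=\theta$ whenever $\|M\tau\|\le r/16$. It follows that $\|\tau\|=O(r\sigma)$. For small $r$ this implies $\|\tau\|\le\sigma$ and $\|M\tau\|\le r/16$. Thus $\zeta'=1$ and $\theta'=\theta$, and so
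\begin{align}\label{eq:tauV}
\tau=r\sigma V+O(r^4\sigma).
\end{align}
If $y_k\le-1$ for some $k<m$, then \eqref{eq:signs} and \eqref{eq:tauV} give $\tau_k\le-r\sigma/4$, which contradicts the second part of Claim~\ref{cl:x}. Likewise, $y_k\ge N_k+1$ contradicts the first part. So both parts apply, and $\|\tau\|=O(r^2\sigma)$. By \eqref{eq:tauV}, $\|V\|=O(r)$. This proves the claim for $\mu>0$.

For $\mu=0$, Claim~\ref{cl:c} also gives
\begin{align*}
\frac{\partial_u\Psi}{r\delta}=\frac{u-\Hub_{r/16}'(u)}{r\delta}+\partial_m\varphi-\langle M\tau/\sigma,M\partial_mV\rangle=O(r^3).
\end{align*}
By \eqref{eq:corr} and the bounds on $\tau$ and $V$,
\begin{align*}
\Big|\frac{u-\Hub_{r/16}'(u)}{r\delta}+W_m\Big|\le\frac18+O(r)\le\frac14 .
\end{align*}
If $|u|>r/16$, then $W_m=\mathrm{sign}(u)$ by (b), and the fraction has the same sign. This is impossible, so the fraction is zero and $|W_m|\le\frac14$. Then $|W_1|\le\frac18+O(r)$, and the other components are $O(r)$.
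\end{proof}

\subsection{Choice of the Parameters}
Let $d_0=(m+(m-1)\rho)b_0$, where $b_0$ is a multiple of $4/\rho$ so large that $\delta=b_0^{-1/2}$ makes all $N_k\geq16$. Every multiple $d$ of $d_0$ then determines a valid block size $b\ge b_0$. Put
\begin{align*}
\delta=\max\{a'T^{-\alpha/2},\ b^{-1/2}\},
\end{align*}
where $a'>0$ is small in terms of $m$ and $r$. Then $\delta^2$ is within a constant factor of $\xi$.

Suppose that $\delta=a'T^{-\alpha/2}$, and draw $W$ from Lemma~\ref{lem:fields}. Up to a factor depending on $m$ and $r$, the query bound in (c) is $\delta^{-2(m-2)}$ if $\mu>0$, and $\delta^{-2(m-2)-1}$ if $\mu=0$. In both cases this is $\delta^{-2/\alpha}$, so the bound exceeds $T$ when $a'$ is small. By Claim~\ref{cl:zero}, for some $W$ the output has $\calE_\lambda>\varepsilon^2/(4m^2)$ with probability at least $1/3$.

Suppose instead that $\delta=b^{-1/2}$, and take $W=W^\circ$. At every quantized point, $y_1=bp_1-\rho b/4$ is an integer, so $\|W^\circ(y)\|_\infty\ge\frac12$. By Claim~\ref{cl:zero}, \emph{every} point has $\calE_\lambda>\varepsilon^2/(4m^2)$.

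Under the hypothesis of (i), with $a$ small, we have $\sigma=\delta$ and $\varepsilon^2=r^8\delta^2$. Under that of (ii), $\varepsilon^2=r^8\delta^4/\max\{\delta^2,\lambda^2/r^8\}$. These have the claimed orders.

It remains to rescale. By Claim~\ref{cl:reg}, if $\mu>0$ the Hessian of $f$ is within $O(r)$ of the identity. So $f$ is $L$-smooth and $\mu L$-strongly convex with $L=1+O(r)$. If $\mu=0$, then $f$ is $L$-smooth with $L=O(1)$, and $\|\nabla f\|_\infty=O(1)$. In both cases $f(0)-\inf f=O(d)$. Indeed, the $\Lambda$-term and the $H$-term are $O(b)$, $U\le r\|C\|/8$, and $\sum_{j\in A_k}\ell(z_j-z_j^*)\ge b\,\ell(C_k)$ by convexity. Hence, for a large constant $B$, the loss $f(B\bz)/(LB^2)$ lies in $\calF_\mu$ and the intervals $I_k/B$ satisfy {\bf A.4}. This rescaling divides $\lambda$ and $\sqrt{\calE_\lambda}$ by the constant $LB$. Theorem~\ref{thm:lower} follows. \qed

\begin{remark}\label{rem:box}
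Let $\mu>0$, and let $\bq^\circ$ be a rounding of $\bz^*$ to the nearest integers. Suppose that the algorithm may use any sorted centers, with $\nu=0$, but must return a model with $f(\bq)\le f(\bq^\circ)$. Counting only the anchors in $\|\bq-\bz^*\|^2$, we get
\begin{align*}
\frac12\sum_k\sum_\pm\min_l(k\pm\beta-c_l)^2\le m\beta^2+O(\rho).
\end{align*}
The right side is below $(\frac14-\beta)^2$, so each $k\in\{1,\dots,m\}$ has a center within distance $\frac14$. The left side then equals $m\beta^2+\sum_k(c_k-k)^2$. Hence $|c_k-k|=O(r^{3/2})$, so $\bc\in\calC$ and the same lower bound applies.
\end{remark}

\section{Proof of Theorem~\ref{thm:upper}}\label{sec:upper}
We first show that $Z$ varies slowly, then find an approximate zero by bisection, and finally bound the residual. Constants now depend on $m$ and $\mu$. Grid points are \emph{neighbors} if $\|v-v'\|_\infty\le1$.

\subsection{Regularity of the Mismatch}
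\begin{claim}\label{cl:Z}
Sweeps exist and the cells $S_k$ are well defined. Neighbors satisfy $\|Z(v)-Z(v')\|=O(\delta)$. Moreover, $Z_k\le0$ where $v_k$ is smallest, and $Z_k\ge0$ where $v_k$ is largest.
\end{claim}
\begin{proof}
Two cuts with $t<t'$ have $i\le i'$. This shows that $i_1\le\dots\le i_{m-1}$, and that the cuts in $J_k$ form a chain. Along the chain, $t$ and $i$ take all intermediate values. Keep its two ends, one cut for each value of $t$ that is a multiple of $\delta^2$, and one for each value of $i$ that is a multiple of $\lfloor\delta^2d\rfloor\geq\delta^2d/2$. This keeps at most $4/\delta^2+4\le N$ cuts. Repeating the last one gives a sweep.

We have $\nabla F_v(\bc)=A_v^\top\nabla f(A_v\bc)/d$ and $\|A_v\|\le\sqrt d$, so $\nabla F_v$ is $1$-Lipschitz. Neighbors differ in $O(\delta^2d)$ assignments, so $\|A_v-A_{v'}\|=O(\delta\sqrt d)$. By {\bf A.1} and {\bf A.2}, $\|\nabla f(0)\|^2\le2d$. Hence, for bounded $\bc$, we have $\|\nabla f(A_v\bc)\|=O(\sqrt d)$ and
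\begin{align}\label{eq:holder}
\|\nabla F_v(\bc)-\nabla F_{v'}(\bc)\|=O(\delta).
\end{align}
If $\mu=0$, then $\tilde\bc(v)$ is bounded and changes by $O(\delta)$ between neighbors. The bound on $Z$ follows from \eqref{eq:holder}.

If $\mu>0$, the curvature of the objective in \eqref{eq:inner} along a direction $g$ is at least $\mu\sum_k\frac{|S_k|}dg_k^2+\|\midp(g)\|^2$. This is $\Omega(\|g\|^2)$, because some $|S_k|\ge d/m$, and $g$ is determined linearly by $g_k$ and $\midp(g)$. By strong convexity and \eqref{eq:holder}, the minimizers for neighbors are $O(\delta)$ apart. The bound on $Z$ follows.

The sign conditions hold because every $\bc\in\calC$ has $\midp(\bc)_k\in J_k$ and $c_1\in I_1$.
\end{proof}

\subsection{Bisection and the Number of Queries}\label{sec:bisect}
We use divide and conquer, as in \cite{chendeng}. Surround the grid by one extra layer of points. On this layer, let $Z(v)$ be $v$ minus its projection onto the original box; these values cost no queries. Extend $Z$ multilinearly to the unit cells. By Claim~\ref{cl:Z}, $Z_k<0$ wherever $v_k$ is below its original range, and $Z_k>0$ wherever it is above. So $Z$ has degree one on the enlarged box, and all its zeros lie in the original box.

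Split a longest side of the current box as evenly as possible, and evaluate $Z$ at the grid points of the separating hyperplane within that box. Stop if the interpolation has a zero there. Otherwise the degrees of the two halves are determined by known values, and we keep a half of nonzero degree. We end with a zero of $Z$. It is a convex combination of values at neighboring original grid points. By Claim~\ref{cl:Z}, each of those values is $O(\delta)$.

For each power of two $w$, at most $m$ splits occur while the longest side lies in $(w/2,w]$. Each of them evaluates $O(w^{m-2})$ points if $\mu>0$, and $O(w^{m-2}/\delta)$ points if $\mu=0$. Since $m\ge3$, summing over $w=O(\delta^{-2})$ gives $O(\delta^{-2/\alpha})$ points.

If $\mu=0$, each point costs one query. If $\mu>0$, projected gradient descent on \eqref{eq:inner} contracts the distance to the minimizer by a constant factor per query. We traverse each hyperplane from neighbor to neighbor, starting each solve from the previous solution. The first point costs $O(\log(2/\delta))$ queries, and each later point costs $O(1)$. There are $O(\log(2/\delta))$ hyperplanes. Line~1 of Algorithm~\ref{alg} costs $O(\delta^{-2})$ queries, by {\bf A.1} and {\bf A.2}. Since $\alpha\le1$, the total is $O(\delta^{-2/\alpha})$.

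\subsection{Bound on the Residual}
At the point $v$ found, $\|\tilde\bc-\bc\|=O(\delta)$. For $\mu=0$, this holds because $Z(v)$ is a fixed invertible linear image of $\tilde\bc-\bc$. For $\mu>0$, the exact minimizer of \eqref{eq:inner} is a fixed point of the projected gradient step for that objective. The gradient of the quadratic term there is $O(\|Z(v)\|+\delta)$, and $\tilde\bc$ is within $\delta$ of the minimizer, which gives the bound.

The vector $\tilde\bc-\nabla F_v(\tilde\bc)-\bc$ lies in the normal cone at $\bc$. Taking $\nu$ to be $d$ times this vector gives $\|d\nabla F_v(\bc)+\nu\|=O(\delta d)$.

We also have $\|\midp(\bc)-t\|=O(\delta)$, and $t_{k-1}\le\bar x_j\le t_k$ for $j\in S_k$, where $t_0=-\infty$ and $t_m=+\infty$. So line~4 can be carried out. The cells of $(\bx,\bc)$ are then the sets $S_k$, and $\|\nabla f(\bx)\|=O(\delta\sqrt d)$. The penalty adds at most $\lambda\sqrt d/2$ to $\|\bG_x\|$ and at most $\lambda d/2$ to $\|\bG_c\|$. Hence $\calE_\lambda=O(\delta^2+\lambda^2)$.

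Take $\delta=K\sqrt\xi$, with $K\geq1$ so large that at most $T$ queries are used. If this exceeds $1$, output $\bx=0$ and any $\bc\in\calC$, which has residual $O(1+\lambda^2)$. Theorem~\ref{thm:upper} follows. \qed

\section{Conclusion}
We determined the minimax stationarity rate for learning quantization centers through a hard quantizer, for smooth and for strongly convex losses. Its exponent decreases with the number of centers, so the soft quantizer is essential to the guarantees of \cite{qupel}. Our bounds match only when $\lambda=O(\sqrt\xi)$. For a fixed small $\lambda>0$, Theorem~\ref{thm:lower}(ii) excludes the rate $1/T$ from 2 bits on, but the exact rate remains open. We have not tracked how the constants depend on $m$.

\appendix
\section{Omitted Details from Section~\ref{sec:lower}: Proof of Lemma~\ref{lem:fields}}\label{app:fields}
For equal sides, the query bound is essentially that of Chen and Teng \cite{chenteng}. To handle general boxes, we route a flow through a non-blocking network in the manner of Clos \cite{clos}, and apply Aaronson's relational adversary argument \cite{aaronson}. We then convert the flow into a field.

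\subsection{Flows with Bounded Congestion}
Assume without loss of generality that $N_D$ is the largest side. The \emph{nodes} are the points of $\prod_{i\le D}\{0,\dots,N_i-1\}$. Let
\begin{align*}
X=\prod_{i<D}\{0,\dots,\lfloor N_i/8\rfloor-1\},\qquad Y=\prod_{i<D}\{0,\dots,N_i-1\}.
\end{align*}
Identify $x\in X$ with the node $(x,0)$. For $y\in Y$, the \emph{route} $(x,y)$ starts at $x$ and has stages $i=1,\dots,D-1$. In stage $i$, it moves along axis $D$ to height $y_i$, and then along axis $i$ from $x_i$ to $y_i$. It ends at $(y,y_{D-1})$. Its \emph{$i$-th label}, for $0\le i<D$, is $(y_1,\dots,y_i,x_{i+1},\dots,x_{D-1})$.

A \emph{link} with tail $x$, head $x'$ and middle $y$ follows the route $(x,y)$ and then follows the route $(x',y)$ backwards. A \emph{configuration} is a set of $|X|-1$ links whose heads are the elements of $X\setminus\{0\}$, and such that for every $i$ the tail routes have distinct $i$-th labels, as do the head routes. In particular the tails are distinct. The one element of $X$ that is not a tail is the \emph{sink}. Sending one unit along each link gives a flow whose net outflow at a node $v$ is $1\{v=0\}-1\{v=\text{sink}\}$.

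Any node on the first segment of stage $i$ determines label $i-1$, and any node on the second segment determines label $i$. So each node lies on at most $4D$ segments of a configuration. In particular, all edge flows are at most $4D$ in absolute value.

Suppose that we add a link with an unused tail and an unused head to a set of links with distinct labels. For $i\geq1$, at most $\prod_{l\le i}N_l/8^i$ existing tails agree with the new tail in the coordinates above $i$. Each of them forbids a fraction $1/\prod_{l\le i}N_l$ of the middles. The same holds for heads. Since $2\sum_{i\ge1}8^{-i}<\frac12$, at least half of the middles are allowed. In particular, configurations exist.

\subsection{The Sink Is Hard to Find}
Call two configurations \emph{adjacent} if they share all but one link and have different sinks. The configurations adjacent to $\Gamma$ arise by deleting one link and joining the old sink to its head. For each deleted link there are between $|Y|/2$ and $|Y|$ ways to do this.

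Draw a uniformly random ordered adjacent pair $(\Gamma,\Gamma')$. Its two components have the same law, which is our hard distribution. Given $\Gamma$, each of its links is the deleted one with probability at most $2/(|X|-1)$.

Consider a deterministic algorithm that inspects at most $T'$ nodes, and learns the flows on the edges at each. On input $\Gamma$ it touches at most $4DT'$ links. So it touches the link in $\Gamma\setminus\Gamma'$ with probability at most $8DT'/(|X|-1)$. The same holds with $\Gamma$ and $\Gamma'$ exchanged. If neither event occurs, the two runs are identical, and at most one of them outputs the sink. The probability of finding the sink is therefore at most
\begin{align*}
\frac12+\frac{8DT'}{|X|-1}.
\end{align*}
This is at most $\frac23$ for $T'\le(|X|-1)/(48D)$. By averaging, the bound also holds for randomized algorithms. Note that $|X|-1\ge\frac12\prod_{i<D}(N_i/16)$.

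\subsection{From Flows to Fields}
Let $\Sigma$ be the boundary of $[-1,1]^D$. We use the theorem that degree is an isomorphism $\pi_{D-1}(S^{D-1})\to\mathbb Z$ \cite[Corollary~4.25]{hatcher}. It has two consequences for a continuous map from the boundary of a cube to $\Sigma$. The map extends to a map of the cube into $\Sigma$ if its degree is zero. Its degree can be changed by any integer by modifying it in the interior of one face.

Let $W^0_k(y)$ be $2y_k-1$ clipped to $[-1,1]$, and identify the node $v$ with the cube $v+[0,1]^D$. The map $W^0$ sends the complement of $(0,1)^D$ into $\Sigma$. Its degree on the boundary of the cube $v$ is $1\{v=0\}$.

Given a configuration, modify $W^0$ inside each face that carries flow, keeping its values in $\Sigma$. If $g$ units flow from $v$ to $v'$, lower the degree at $v$ by $g$. This raises the degree at $v'$ by $g$, since the two cubes orient the face oppositely. The degree at $v$ becomes $1\{v=\text{sink}\}$. Extend the map continuously into $\Sigma$ on every node other than the sink, and into $[-1,1]^D$ on the sink. Outside the box $\prod_k[0,N_k]$, keep $W^0$.

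Up to translation, $W^0$ has finitely many restrictions to unit cubes, and the flows are bounded by $4D$. So only finitely many modifications and extensions are needed, and we fix them once, depending only on $D$. The field on a cube is then determined by its position and the flows across its faces. All the resulting fields share one modulus of continuity.

Let $W$ be the convolution of this field with a fixed smooth probability kernel. Take the radius of the kernel below $\frac12$, and so small that no value changes by more than $\frac12$ in $\|\cdot\|_\infty$. Then (a) and (b) hold, and $\|W\|_\infty\ge\frac12$ outside the open sink cube. A query to $(W,\nabla W)$ can be answered by inspecting at most $3^D$ nodes, so (c) follows from the previous subsection. The same convolution applied to $W^0$ gives $W^\circ$. \qed

\end{document}
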